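# CANONICAL EQUIVALENTS OF A KNAPSACK INEQUALITY AND THE COEFFICIENTS NEEDED TO SHORTEN THEM

Claude

*Autonomous unpublished manuscript*

A knapsack inequality in $n$ 0–1 variables can be replaced by fewer than $2^n$ inequalities with coefficients 0 or 1. We ask how large the integer coefficients of such a system must be, in the worst case and without additional variables, if it is to be exponentially shorter than $2^n$. The worst-case number of inequalities is shown to remain $2^{n-o(n)}$ if and only if the bound on the coefficients is $n^{o(n)}$. More precisely, for fixed $0<\delta\le 1$ and large $n$, the coefficient size needed to manage with $2^{(1-\delta)n}$ inequalities lies between $n^{\kappa\delta^{1+\eta}n}$ and $n^{C\delta n/\log(2/\delta)}$. Here $\eta>0$ is arbitrary, $\kappa>0$ depends only on $\eta$, and $C$ is an absolute constant.

## 1. Introduction: Length and height of the equivalents of a knapsack inequality

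Let $a_0,a_1,\dots,a_n$ be positive real numbers and $N=\{1,\dots,n\}$. We are concerned with the 0–1 points satisfying

$$\sum_{j\in N}a_jx_j\le a_0. \tag{1}$$

A system of linear inequalities in $x_1,\dots,x_n$, with integer coefficients on the left, will be called an *equivalent* of (1) if it has the same 0–1 solutions as (1). Its *length* is the number of its members. Its *height* is the largest absolute value of a left-hand side coefficient.

Recall that $S\subseteq N$ is a *cover* if $\sum_{j\in S}a_j>a_0$, and that its *extension* $E(S)$ is obtained by adjoining every $j$ with $a_j\ge\max_{i\in S}a_i$. A minimal cover is *strong* if its extension is not contained in that of another minimal cover of the same cardinality. By a result of Balas and Jeroslow [3], in the form given in [2], the canonical system

$$\sum_{j\in E(S)}x_j\le |S|-1\qquad\text{for all strong covers } S \tag{2}$$

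is an equivalent of (1). Glover [6] showed that none of its members can be dropped. The system (2) has height at most 1, and by Sperner's theorem its length is at most $\binom{n}{\lfloor n/2\rfloor}$.

In [2], Balas strengthens (2) by admitting integer coefficients smaller than $n$. The resulting family often consists largely of facets, but it still has one member for each strong cover. One may ask whether larger coefficients could be used to make the system shorter instead. Sometimes they can.

**Example 1.** For the inequality
$$2x_1+x_2+\dots+x_n\le k+1,\qquad k=\lfloor (n-1)/2\rfloor,$$
every set consisting of the index 1 and $k$ other indices is a strong cover. Thus the length of (2) is of order $2^n/\sqrt n$, while there is an equivalent of height 2 and length 1.

To state the question in general, let $H(n,m)$, for $m\ge1$, be the smallest $q$ such that every inequality (1) in $n$ variables has an equivalent of length at most $m$ and height at most $q$. The two extreme cases are known:

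$$H\Big(n,\tbinom{n}{\lfloor n/2\rfloor}\Big)=1,\qquad H(n,1)=n^{(1/2+o(1))n}.$$

In the second formula the upper bound is due to Muroga, Toda and Takasu [12], and the lower bound to Håstad [8] and to Alon and Vu [1]. Coefficient reduction for a single inequality was also studied by Bradley, Hammer and Wolsey [4].

For systems, Hojny, Lüthen and Pfetsch [11] gave lower bounds on the length of formulations with bounded coefficients. The work closest to ours is that of Hojny [10], who constructed knapsack sets that need exponentially many inequalities or exponentially large coefficients. Related bounds for monotone threshold circuits were obtained by Hofmeister [9] and by Chen, Oliveira and Servedio [5]. These results leave open what happens when the length may approach that of (2), or when the height may exceed every exponential function of $n$.

We show that the length of (2) cannot be improved by an exponential factor, in the worst case, until the coefficients have as many digits, up to a constant factor, as a single inequality requires. Theorem 2 gives
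$$H(n,2^{(1-\delta)n})\ge n^{\kappa\delta^{1+\eta}n}$$
for every $\eta>0$, large $n$ and $n^{-1/2}\le\delta\le1$, with $\kappa=\kappa(\eta)>0$. Thus even $2^{0.99n}$ inequalities may need coefficients with $\Omega(n\log n)$ digits. Theorem 1 gives a construction showing that the exponent $1+\eta$ cannot be replaced by 1. The resulting necessary and sufficient condition is stated in Corollary 2.

All logarithms are to base 2, and $ax$ stands for $\sum_{j\in N}a_jx_j$.

## 2. A procedure for constructing shorter equivalents

We begin with two standard devices. The first is the argument of [12].

**Lemma 1.** *Let $W$ be a set of integer $r$-vectors with entries at most $M\ge1$ in absolute value, and let $W_0$ be the part of $W$ satisfying a given linear inequality. Then $W_0=\{w\in W: gw\le g_0\}$ for some $g_0$ and some integer vector $g$ with*
$$|g_i|\le\big(M\sqrt{r+1}\big)^{r+1}\quad\text{for all } i.$$

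**Proof.** The system $gw-g_0\le0$ for $w\in W_0$, $gw-g_0\ge1$ for $w\in W-W_0$, has a real solution. It therefore has one whose nonzero components solve a nonsingular subsystem of tight constraints. Multiply this solution by the absolute value of the determinant of the subsystem. The result is again a solution, and its components are, up to sign, integer determinants of order at most $r+1$ with entries bounded by $M$. Hadamard's inequality gives the bound. ∎

**Lemma 2.** *Let $J\subseteq N$, let $y_j\in\{0,1\}$ for $j\in N-J$, and let $\sum_{j\in J}c_jx_j\le c_0$ have integer coefficients of height at most $q\ge1$. Then some inequality with integer coefficients of height at most $3nq$ is violated by exactly those 0–1 points which violate the given one and satisfy $x_j=y_j$ for all $j\in N-J$.*

**Proof.** We may assume $c_0\ge-nq-1$. Subtract $(2nq+1)\sum_{j\in N-J}|x_j-y_j|$ from the left-hand side. This expression is affine on 0–1 points. It vanishes when $x$ agrees with $y$, and otherwise it lowers the left-hand side to at most $-nq-1$. ∎

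**Proposition 1.** *For integer $d$ with $1\le d\le n$,*
$$H(n,2^{n-d})\le 3n(d+1)^{(d+1)/2}.$$

**Proof.** Choose $J$ with $|J|=d$. For each of the $2^{n-d}$ assignments to the other variables, apply Lemma 1 with $M=1$ to what remains of (1), and then apply Lemma 2. ∎

Proposition 1 spends about $\frac12 d\log d$ digits to divide the length by $2^d$. When $d$ is small compared with $n$ one can do better, by choosing $J$ so that the numbers $a_j$, $j\in J$, are close to small combinations of a few of them. The selection of these few numbers, and the use of Hölder's inequality below, follow the inverse Littlewood–Offord method of Tao and Vu [16], which goes back to Halász [7].

Given a positive integer $L$, define for $I\subseteq N$

$$\sigma(I)=\min\Big\{\Big|\sum_{i\in I}u_ia_i\Big| : u\in\mathbf Z^I,\ u\ne0,\ |u_i|\le L \text{ for all } i\Big\},$$

with $\sigma(\emptyset)=\infty$. Passing to a subset cannot decrease $\sigma$.

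**Lemma 3.** *Let $I_1,\dots,I_{2L}$ be disjoint $k$-element subsets of $N$ with $\sigma(I_h)\ge\theta>0$ for all $h$. Then any interval of length $\theta$ contains $ax$ for at most $2L^{-k/2}2^n$ of the 0–1 points $x$.*

**Proof.** The function $\Delta(s)=\max\{0,1-|s|/\theta\}$ can be written as $\int e^{i\xi s}\,d\nu(\xi)$, where $\nu$ is a probability measure (the Fejér kernel). Let $s_0$ be the midpoint of the interval and let $x$ be a uniformly random 0–1 point. The probability that $ax$ lies in the interval is at most

$$2\,\mathbf E\,\Delta(ax-s_0)\le 2\int\prod_{j\in N}\Big|\cos\frac{a_j\xi}2\Big|\,d\nu\le 2\prod_{h=1}^{2L}\Big(\int\prod_{j\in I_h}\cos^{2L}\frac{a_j\xi}2\,d\nu\Big)^{1/(2L)},$$

where the last step is Hölder's inequality.

The $h$-th integral equals $\mathbf E\,\Delta(\sum_{j\in I_h}u_ja_j)$, where the $u_j+L$ are independent binomial variables with parameters $2L$ and $\frac12$. Since $\sigma(I_h)\ge\theta$, only $u=0$ contributes. Hence the integral equals $\big(\binom{2L}{L}4^{-L}\big)^k\le L^{-k/2}$. ∎

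**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge4$ and $(\log n)/n\le\delta\le1$,*

$$\log H(n,2^{(1-\delta)n})\le\frac{C\,\delta\, n\log n}{\log(2/\delta)}.$$

**Proof.** Put $d=\delta n$, so that $d\ge\log n\ge2$. If $\delta\ge2^{-11}$, the statement follows from Proposition 1 applied to $\lceil d\rceil$. Otherwise let

$$L=\lfloor 1/(4\delta)\rfloor\ge2^9,\qquad k=\lceil 8d/\log L\rceil .$$

Since $\log L\le\log n\le d$, we have $k\le9d/\log L\le d$, and so $4Lk\le n$. We construct an equivalent of (1) in four steps.

*Step 1.* Let $\theta\ge0$ be the largest number for which $N$ contains $2L$ disjoint $k$-element sets with $\sigma\ge\theta$. Remove from $N$, one after another and for as long as possible, $k$-element sets with $\sigma>\theta$. Fewer than $2L$ sets are removed, so the remaining set $R$ has at least $n/2$ elements.

*Step 2.* Let $I$ be a maximal subset of $R$ with $\sigma(I)>\theta$. By Step 1, $|I|<k$. For each $j\in R$ there are integers $1\le\ell_j\le L$ and $|u_{ij}|\le L$ such that

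$$\Big|\ell_ja_j-\sum_{i\in I}u_{ij}a_i\Big|\le\theta .$$

This is trivial for $j\in I$. For $j\notin I$ it follows from $\sigma(I\cup\{j\})\le\theta<\sigma(I)$.

Choose $J\subseteq R$, with $|J|\ge n/(2L)\ge d+1$, on which $\ell_j$ has a constant value $\ell$. Put $a'_j=\ell^{-1}\sum_{i\in I}u_{ij}a_i$ for $j\in J$, and $a'_j=a_j$ otherwise. Then $|a'x-ax|\le n\theta$ at all 0–1 points. Hence every 0–1 solution of (1) satisfies

$$a'x\le a_0+n\theta. \tag{3}$$

*Step 3.* For each assignment to the variables outside $J$, (3) becomes a linear inequality in the quantities $w_i=\sum_{j\in J}u_{ij}x_j$, $i\in I$. These are integers, and $|w_i|\le n^2$. By Lemma 1 the inequality can be given integer coefficients bounded by $n^{3k}$. In terms of the $x_j$ its height is then at most $kLn^{3k}\le n^{3k+1}$. Apply Lemma 2 and put the resulting inequality, of height at most $3n^{3k+2}\le n^{6k}$, into the system.

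*Step 4.* For each 0–1 point $y$ which violates (1) but satisfies (3), put into the system the inequality $\sum_{j\in N}|x_j-y_j|\ge1$, which has height 1.

The system is an equivalent of (1). Step 3 contributes $2^{n-|J|}\le2^{n-d-1}$ members. The points $y$ of Step 4 satisfy $a_0<ay\le a_0+2n\theta$. If $\theta=0$ there are none. If $\theta>0$, Lemma 3 bounds their number by

$$4nL^{-k/2}2^n\le 4n\,2^{n-4d}\le2^{n-d-1}.$$

Thus the length is at most $2^{n-d}$. The logarithm of the height is at most $6k\log n\le54\,d\log n/\log L$, and $\log L\ge\frac12\log(2/\delta)$. ∎

**Remark.** Taking $\delta=p(\log n)/n$ with $p\ge1$ fixed, we see that every inequality (1) has an equivalent of length at most $2^n/n^p$ and height $n^{O(p)}$.

## 3. Rigid coefficient vectors

We now turn to lower bounds. It is convenient to admit coefficients of arbitrary sign and to work with sets of the form

$$X=\{x\in\{0,1\}^n: ax<\theta\},\qquad a\in\mathbf R^n. \tag{4}$$

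If $X\ne\emptyset$, it becomes the solution set of an inequality (1) once the variables with $a_j<0$ are complemented. Indeed, it suffices to lower the right-hand side slightly and then replace the zero coefficients by very small positive ones. Complementing variables changes neither the length nor the height of a system.

An integer vector $c$ will be said to *imitate* $a$ on $J\subseteq N$ if $cv>0$ for every $v\in\{0,1,-1\}^n$ which vanishes outside $J$ and satisfies $av>0$. In other words, $c$ reproduces all strict comparisons between subset sums of the $a_j$, $j\in J$. The vector $a$ will be called *$(D,Q)$-rigid* if

$$\sum_{j\in J}|c_j|\ge Q\quad\text{whenever } |J|>D \text{ and } c \text{ imitates } a \text{ on } J.$$

**Proposition 2.** *Let $a$ be $(D,Q)$-rigid. Let $cx\le c_0$ have integer coefficients and height less than $Q/n$, and let it hold on the set* (4). *Then it is violated by at most $\sum_{i\le D}\binom ni$ of the 0–1 points with $ax=\theta$.*

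**Proof.** Let $U$ be the set of violating points with $ax=\theta$, and suppose $|U|>\sum_{i\le D}\binom ni$. By the lemma of Sauer [13] and Shelah [14], there is a set $J$ with $|J|>D$ such that every 0–1 vector on $J$ is the restriction of a point of $U$.

Let $v\in\{0,1,-1\}^n$ vanish outside $J$ and satisfy $av>0$. Choose $x\in U$ with $x_j=1$ where $v_j=1$, and $x_j=0$ where $v_j=-1$. Then $x-v\in X$, so $c(x-v)\le c_0<cx$, that is, $cv>0$. Hence $c$ imitates $a$ on $J$. This gives $\sum_{j\in J}|c_j|\ge Q$, contrary to the bound on the height. ∎

**Example 2.** If $c$ imitates $a=(1,2,4,\dots,2^{n-1})$ on $J$, then each $c_j$, $j\in J$, exceeds the sum of the preceding ones in $J$. So $a$ is $(D,2^D)$-rigid for every integer $D\ge0$. But $ax$ takes each value only once, and Proposition 2 yields nothing. For $a=(1,\dots,1)$ the level sets are large, but $a$ imitates itself with small coefficients.

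We therefore need a vector with few distinct subset sums which is rigid with $D$ much smaller than $n$ and $Q=n^{\Omega(n)}$. As a first step we obtain such a value of $Q$ with $D$ slightly smaller than the dimension.

The large numbers come from the following theorem of Alon and Vu [1]: *the largest absolute value of an entry in the inverse of a nonsingular 0–1 matrix of order $\ell$ is $\ell^{(1/2+o(1))\ell}$.* To protect them against the loss of a fraction of the coordinates, we use the parity check matrix of an expander code (Sipser and Spielman [15]), read over the reals.

**Lemma 4.** *Let $\alpha=10^{-6}$. For every $p\ge1$ there is a $p\times2p$ nonnegative integer matrix $A$, with all column sums equal to 9, which has the following property. For every set $E$ of at most $\alpha p$ columns and every row vector $v\in\{0,1\}^{2p}$, there is a row vector $y\in\{0,1,-1\}^p$ such that $v+yA$ vanishes on $E$.*

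**Proof.** Form each column by placing 9 units independently and uniformly in the $p$ rows. A given set of $i$ columns meets fewer than $7i$ rows only if at least $2i$ of its $9i$ units fall into rows which the set already occupies. This has probability at most $2^{9i}(9i/p)^{2i}$. Since

$$\sum_{1\le i\le\alpha p}\binom{2p}{i}2^{9i}\Big(\frac{9i}p\Big)^{2i}\le\sum_{i\ge1}\big(2e\cdot2^9\cdot81\,\alpha\big)^i\le\sum_{i\ge1}4^{-i}<1,$$

we can choose $A$ so that every set $E$ with $|E|\le\alpha p$ meets at least $7|E|$ rows. At least $5|E|$ of these rows then contain exactly one of the $9|E|$ units of $E$.

We now use induction on $|E|$, the case $E=\emptyset$ being trivial. Some column $j\in E$ has five rows in which its entry is 1 and the entries of all other columns of $E$ are 0. Take a vector $y$ which serves for $E-\{j\}$. Its components in these five rows can be changed without affecting $E-\{j\}$. The remaining rows and $v_j$ together contribute at most $4+1$, in absolute value, to component $j$ of $v+yA$. Hence the five components can be chosen in $\{0,1,-1\}$ so as to cancel this contribution. ∎

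**Proposition 3.** *Let $\beta_0=1-\alpha/80$. For every sufficiently large multiple $k$ of 80, there is a $(\beta_0k,\,k^{k/200})$-rigid vector in $\mathbf R^k$.*

**Proof.** ($\alpha$) We first construct the vector. Let $k=80p$, $r=\lceil3\log p\rceil$ and $\ell=p-r-2$. Take a nonsingular 0–1 matrix $B$ of order $\ell$ whose inverse has largest absolute entry $\chi=\ell^{(1/2+o(1))\ell}$. After permuting rows and columns, this entry is in position $(1,1)$. Put $\Lambda=3\cdot2^r$, and define $g\in\mathbf R^\ell$ by

$$Bg=(\Lambda,0,\dots,0)^T.$$

The solution space of $Ah=0$, with $A$ as in Lemma 4, has dimension at least $p$. So there are $p$ coordinates in which a solution can be prescribed arbitrarily. Let $h\in\mathbf R^{2p}$ be a solution having in these coordinates the $p$ numbers

$$1,\quad 3,\ 6,\ 12,\ \dots,\ 3\cdot2^r,\quad g_1,\dots,g_\ell .$$

Let $z\in\mathbf R^k$ consist of 40 copies of each component of $h$.

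($\beta$) Let $c$ imitate $z$ on $J$, where $|J|>\beta_0k$. Let $E$ be the set of indices $j$ for which some copy of $h_j$ lies outside $J$. Then $|E|\le\alpha p$. For $j\notin E$ let $\bar c_j$ be the sum of the components of $c$ at the 40 copies of $h_j$, and for $j\in E$ let $\bar c_j=0$.

We claim that $\bar cv>0$ for every integer vector $v$ which vanishes on $E$ and satisfies $hv>0$ and $|v_j|\le40$ for all $j$. To see this, select at random $|v_j|$ of the copies of each $h_j$, and put the sign of $v_j$ in these positions and 0 in the others. The resulting vector $v'$ vanishes outside $J$, and $zv'=hv>0$. Hence $cv'>0$. The expected value of $cv'$ is $\bar cv/40$, which proves the claim.

Let $Z$ be the set of subset sums of $h$. By Lemma 4 and $Ah=0$, we can fix for each $s\in Z$ an integer vector $v(s)$ which vanishes on $E$, has entries at most 10 in absolute value, and satisfies $hv(s)=s$. Define $f(s)=\bar c\,v(s)$. By the claim, for $m\le4$, $s_1,\dots,s_m\in Z$ and any choice of signs,

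$$\pm s_1\pm\dots\pm s_m>0\quad\text{implies}\quad\pm f(s_1)\pm\dots\pm f(s_m)>0. \tag{5}$$

($\gamma$) Put $\tau=f(1)$. From (5) we obtain that $\tau$ is a positive integer, that $|f(0)|<\tau$, that $f(3)>2\tau$, and that

$$|f(s+s')-f(s)-f(s')|<\tau\qquad\text{whenever } s,\ s',\ s+s'\in Z. \tag{6}$$

In particular $f(2s)-\tau>2(f(s)-\tau)$ for $s=3,6,\dots,\Lambda/2$. Therefore $f(\Lambda)>2^r\tau\ge p^3\tau$.

Let $\bar g_i=f(g_i)$. Applying (6) to the partial sums along row $i$ of $B$, we find that $(B\bar g)_i$ differs from $f((Bg)_i)$ by at most $(\ell-1)\tau$. Hence

$$(B\bar g)_1\ge(p^3-p)\tau,\qquad |(B\bar g)_i|\le p\tau\quad\text{for } i\ge2.$$

Multiplying by the first row of $B^{-1}$ gives

$$|f(g_1)|\ge\chi\,(p^3-p-p^2)\,\tau\ge\chi .$$

On the other hand, $|f(g_1)|\le10\sum_{j\in J}|c_j|$. Since $\chi/10=k^{(1/160+o(1))k}$, the proposition follows. ∎

## 4. Inequalities without short equivalents

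The next proposition turns a rigid vector into a much longer one. The length of the vector grows by the factor $2^t$, while $D$ grows essentially only by the factor $\lambda^t$, with $\lambda<2$. The new vector also has few subset sums.

**Proposition 4.** *Let $0<\beta<1$ and $1<\lambda<2$ satisfy*

$$\sqrt\beta\,\Big(\frac2{1-\sqrt\beta}\Big)^{(2-\lambda)/(\lambda-1)}<1. \tag{7}$$

*Then there is $K=K(\beta,\lambda)\ge1$ with the following property. If $k,t$ are positive integers and $z\in\mathbf R^k$ is $(\beta k,Q)$-rigid, then there is a $(Kkt\lambda^t,\,Q)$-rigid vector $a\in\mathbf R^{k2^t}$ for which $ax$ takes at most $2^{3kt^2}$ values on the 0–1 points.*

**Proof.** Take $k$ complete binary trees of depth $t$, with roots at depth 0. Their $k2^t$ leaves will index the components of $a$. A node *branches* for a set $J$ of leaves if there are members of $J$ at or below each of its two children.

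($\alpha$) We first show that the inner nodes can be labelled with numbers from $\{1,\dots,k\}$ so that the following holds:

(∗) If $|J|>Kkt\lambda^t$, then at some depth the nodes which branch for $J$ carry more than $\beta k$ different labels.

Put

$$\xi=\sqrt\beta,\qquad\omega=\frac{1-\xi}2,\qquad\mu=\frac{2-\lambda}{\lambda-1},\qquad\rho=\xi\omega^{-\mu}.$$

By (7), $\rho<1$.

A *subforest of depth $i$* is a nonempty set $F$ of nodes of depth at most $i$ which contains the ancestors of its members, and in which every node of depth less than $i$ has a child. Let $b$ and $u$ be the numbers of nodes with two children and with one child in $F$, and let $w$ be the number of nodes of $F$ at depth $i$. For a given depth and a given set of roots,

$$\sum_F\xi^b\omega^u=1. \tag{8}$$

Indeed, $\xi^b\omega^u$ is the probability of obtaining $F$ when each node keeps both children with probability $\xi$, only the left child with probability $\omega$, and only the right child with probability $\omega$.

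Call $F$ *heavy* if

$$w>Kkt,\qquad b\ge w-k,\qquad u\le\mu w+k.$$

Choose the labels independently and uniformly. Fix sets $A_0,\dots,A_{t-1}$ of at most $\beta k$ labels each. Say that $F$ *conforms* to these sets if every node of depth $h$ with two children in $F$ has its label in $A_h$, for all $h$. A given heavy $F$ conforms with probability at most

$$\beta^b=\xi^b\omega^u\cdot\xi^b\omega^{-u}\le\xi^b\omega^u\cdot\rho^{Kkt}(\xi\omega)^{-k}.$$

There are at most $2^{kt}$ choices of the sets $A_h$, at most $2^t$ depths, and at most $2^k$ sets of roots. By (8), the probability that some heavy subforest conforms to some choice of the sets is at most

$$\big(8\rho^K/(\xi\omega)\big)^{kt}.$$

This is less than 1 if $K$ is large enough. Fix a labelling for which the event does not occur.

Now let $|J|>Kkt\lambda^t$. Let $w_h$ be the number of nodes of depth $h$ which lie on paths from the roots to $J$, so that $w_t=|J|$. Choose $i$ to maximize $w_i/\lambda^i$. The nodes of depth at most $i$ on these paths form a subforest $F$ with

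$$w=w_i\ge|J|/\lambda^t>Kkt,\qquad b=w-w_0\ge w-k,\qquad b+u=\sum_{h<i}w_h\le\frac w{\lambda-1}.$$

The last two relations give $u\le\mu w+k$, so $F$ is heavy. It conforms to the sets of labels carried by the nodes which branch for $J$. Hence one of these sets has more than $\beta k$ elements, and (∗) holds.

($\beta$) For a leaf $j$, let $\pi(j,i)$ be the label of its ancestor at depth $i$. Let $e(j,i)$ be 1 if the path to $j$ turns right at that ancestor, and 0 otherwise. Define

$$a_j=\sum_{i=0}^{t-1}\varepsilon^i\,e(j,i)\,z_{\pi(j,i)} .$$

Here $0<\varepsilon<1$ is chosen so small that, with $\varepsilon'=2\varepsilon(1-\varepsilon)^{-1}\max_s|z_s|$, the number $k\varepsilon'$ is less than every positive value of $zv$, $v\in\{0,1,-1\}^k$.

Let $c$ imitate $a$ on $J$, where $|J|>Kkt\lambda^t$. Take a depth $i$ as in (∗), and let $Y$ be the set of labels of the nodes of this depth which branch for $J$. For each $s\in Y$ choose one such node with label $s$. Choose leaves $j(s)$ and $j'(s)$ of $J$ in its right and left subtrees, respectively. All these leaves are distinct, since the nodes are distinct and have the same depth. The paths to $j(s)$ and $j'(s)$ coincide as far as the chosen node, so

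$$\big|\varepsilon^{-i}(a_{j(s)}-a_{j'(s)})-z_s\big|\le\varepsilon'.$$

Suppose $v\in\{0,1,-1\}^k$ vanishes outside $Y$ and $zv>0$. Then $\sum_{s\in Y}v_s(a_{j(s)}-a_{j'(s)})>0$ by the choice of $\varepsilon$. Since $c$ imitates $a$ on $J$, the same inequality holds with $c$ in place of $a$. Thus the integers $c_{j(s)}-c_{j'(s)}$ imitate $z$ on $Y$. As $|Y|>\beta k$, we obtain

$$\sum_{j\in J}|c_j|\ge\sum_{s\in Y}|c_{j(s)}-c_{j'(s)}|\ge Q.$$

This proves that $a$ is rigid.

($\gamma$) The value of $ax$ is determined by the numbers

$$n_{is}=\sum_{j:\ \pi(j,i)=s}e(j,i)\,x_j .$$

For each $i$ these are $k$ nonnegative integers with sum at most $k2^{t-1}$. The number of possibilities for them is

$$\binom{k2^{t-1}+k}{k}\le(e\,2^t)^k\le2^{3kt}.$$

There are $t$ values of $i$, which gives the stated bound. ∎

We use Proposition 4 twice: first with $\beta$ near 1 and $\lambda$ near 2, then with $\beta$ near 0 and $\lambda$ near 1.

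**Corollary 1.** *For every $0<\beta<1$ there are $\gamma>0$ and a positive integer $k_0$ such that, for every sufficiently large multiple $k$ of $k_0$, there is a $(\beta k,\,k^{\gamma k})$-rigid vector in $\mathbf R^k$.*

**Proof.** Condition (7) holds for $\beta_0$ if $\lambda$ is close enough to 2. Fix such a $\lambda$, and fix $t$ with $K(\beta_0,\lambda)\,t\lambda^t\le\beta2^t$. Put $k_0=80\cdot2^t$, and apply Proposition 4 to the vector of Proposition 3 in dimension $k/2^t$. For large $k$ we may take $\gamma=2^{-t}/400$. ∎

Corollary 1 strengthens the bound of Håstad in order of magnitude of the exponent, by making it hereditary. It gives $k$ numbers such that, whichever set of more than $\beta k$ of them is selected, the order of its subset sums can be reproduced only by integers of size $k^{\Omega(k)}$.

**Theorem 2.** *For every $\eta>0$ there are $\kappa>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/2}\le\delta\le1$,*

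$$\log H(n,2^{(1-\delta)n})\ge\kappa\,\delta^{1+\eta}\,n\log n .$$

**Proof.** We may assume $\eta\le\frac12$. Choose $\lambda$ with $1<\lambda<2^{\eta/(1+\eta)}$, and then choose $\beta$ so small that (7) holds. Let $K$ be given by Proposition 4, and $\gamma,k_0$ by Corollary 1. Since $\lambda/2<2^{-1/(1+\eta)}$, there is $K_1\ge1$ such that

$$12Kt^2(\lambda/2)^t\le K_1\,2^{-t/(1+\eta)}\qquad\text{for all } t\ge1. \tag{9}$$

All these constants depend on $\eta$ only.

Let $t$ be the least positive integer with $K_12^{-t/(1+\eta)}<\delta$. Then $2^t\le2(K_1/\delta)^{1+\eta}$. Hence, for a constant $\kappa_1=\kappa_1(\eta)>0$,

$$n/2^t\ge\kappa_1\delta^{1+\eta}n\ge\kappa_1n^{1/4}. \tag{10}$$

Let $k$ be the least multiple of $k_0$ with $k2^t\ge n$. If $n$ is large, then by (10) we have $k\le2n/2^t$, and $k$ is large enough for Corollary 1.

Apply Proposition 4 to the vector of Corollary 1, and keep any $n$ components of the result. Discarding components preserves rigidity and does not increase the number of subset sums. We obtain a $(D,Q)$-rigid vector $a\in\mathbf R^n$, with

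$$D=Kkt\lambda^t\ge k,\qquad Q=k^{\gamma k},$$

and a number $\theta$ such that $ax=\theta$ for at least $2^{n-3kt^2}$ of the 0–1 points.

Consider a system with integer coefficients, of height less than $Q/n$, whose 0–1 solution set is the set $X$ of (4). Each point with $ax=\theta$ violates some member of the system. By Proposition 2, the number of these points which violate any one member is at most

$$\sum_{i\le D}\binom ni\le2^{tD}(1+2^{-t})^n\le2^{tD}e^k\le2^{3tD}.$$

The logarithm of the length of the system is therefore at least

$$n-3kt^2-3tD\ \ge\ n-6Kkt^2\lambda^t\ \ge\ n-12Knt^2(\lambda/2)^t\ >\ (1-\delta)n,$$

where the last step uses (9) and the choice of $t$.

In particular $X\ne\emptyset$, since otherwise the single inequality $0\le-1$ would be such a system. So $X$ is, up to complementation, the solution set of an inequality (1), and $H(n,2^{(1-\delta)n})\ge Q/n$. Finally, since $k\ge n/2^t$, (10) gives

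$$\log(Q/n)=\gamma k\log k-\log n\ge\kappa\,\delta^{1+\eta}n\log n$$

for a suitable $\kappa>0$ and all large $n$. ∎

**Corollary 2.** *Let $q_1,q_2,\dots$ be positive integers. Let $m_n$ be the least number such that every inequality* (1) *in $n$ variables has an equivalent of height at most $q_n$ and length at most $m_n$. Then*

$$m_n=2^{n-o(n)}\quad\text{if and only if}\quad\log q_n=o(n\log n).$$

**Proof.** The system (2) shows that $m_n\le2^n$. If $\log q_n=o(n\log n)$, then by Theorem 2, for each fixed $\delta>0$ we have $m_n>2^{(1-\delta)n}$ for all large $n$.

Conversely, suppose $q_n\ge n^{\varepsilon n}$ for some $0<\varepsilon\le\frac12$ and infinitely many $n$. Proposition 1, with $d=\lceil\varepsilon n\rceil$, gives $m_n\le2^{(1-\varepsilon)n}$ for all large such $n$. ∎

Thus for every height bound $n^{o(n)}$ there are knapsack inequalities for which the canonical system (2) is a shortest equivalent up to a factor $2^{o(n)}$. For these inequalities no choice of facets or other valid cuts within the height bound removes all infeasible 0–1 points with fewer than $2^{n-o(n)}$ members.

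**Remark.** For fixed $\delta$, Theorems 1 and 2 show that $\log H(n,2^{(1-\delta)n})$ has order $n\log n$. As $\delta\to0$, the factor in front of $n\log n$ is $\delta^{1+o(1)}$, and it is also $o(\delta)$. They do not determine the exact order of this factor, and we do not know whether the value $\delta/\log(2/\delta)$ of Theorem 1 is best possible.
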